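# Dimension-Independent Approximation by Poly-Sine-Gaussian Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the dimension-independent approximation theorem of Liang, Lyu, Wang, and Yang for poly-sine-Gaussian networks. The idea is to reflect the kernel of a generalized bandlimited function into a periodic function. Its Fourier series shows that the target is exactly a constant plus the mean of one random sine neuron, and the theorem follows by computing a variance. No polynomial approximation, multiplication network, or balancing of errors is needed. The conclusion is also stronger: depth one and width $\mathcal O(\epsilon^{-2})$ replace depth $\mathcal O(\log\frac1\epsilon\log\log\frac1\epsilon)$ and width $\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$. The constants are explicit and keep the logarithmic dependence on the size of the kernel.

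## 1 Introduction

Reproducing activation functions [7] allow each neuron of a neural network (NN) to mix several basic functions. The principal example is the poly-sine-Gaussian network, built from $x$, $x^2$, $\sin x$, and $e^{-x^2}$. Its approximation theory culminates in Thm. 5 of [7], which approximates generalized bandlimited functions
$$f(\boldsymbol x)=\int_{[-M,M]^d}F(\boldsymbol w)K(\boldsymbol w\cdot\boldsymbol x)\,d\boldsymbol w \tag{1}$$
at a rate independent of $d$. We take this as the main theorem of [7]. Thms. 1 and 2 there are taken from other papers. Thms. 3 and 4, on polynomials and analytic functions, are the steps leading to Thm. 5, and we neither use nor reprove them.

The existing proofs first sample the directions $\boldsymbol w$ and then build an accurate subnetwork for $K$ along each direction. Most of the work goes into the second step, and that step can be dropped. If the frequency in a Fourier series of $K$ is sampled together with $\boldsymbol w$, each sample costs one neuron and $K$ never has to be approximated.

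**Contribution.**

1. We derive Thm. 5 of [7] from Parseval's identity and the variance of a sample mean.
2. The resulting NN has one hidden layer, and its width has no factor $\log\frac1\epsilon$.
3. One further estimate in one variable makes the bound explicit for every $\epsilon$, with an absolute constant.

## 2 Related Works

**Generalized bandlimited functions.** Montanelli, Yang, and Du [9] treated the class (1) with ReLU networks. Their scheme, which [7] follows, has four steps:

1. Apply Maurey's theorem to (1).
2. Approximate $K$ by a truncated Chebyshev series.
3. Implement that polynomial by an NN.
4. Assemble copies of this NN and balance the sampling and truncation errors.

In [7], the third step uses product networks, monomial networks, and a block arrangement of the latter. The simplest version we know is that of Ben-Shaul, Galanti, and Dekel [2], for networks with product gates. The third step can also be done by Horner's rule [6] or by Mhaskar's shallow networks [8]. These variants all keep the four steps and a logarithmic factor in the number of neurons. Our proof keeps the sampling and replaces the other three steps by one Fourier series.

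**Sampling and changes of activation.** The sampling argument is Maurey's [10], and its use with Fourier representations goes back to Jones [5] and Barron [1]. Writing one activation as a superposition of another is also a known way to transfer integral representations; see Heeringa, Spek, Schwenninger, and Brune [4]. We claim neither idea. What we add is their application to (1) through a reflection of $K$, and a bound on the resulting Fourier coefficients that recovers the parameter dependence in [7].

**Absolutely convergent Fourier series.** Bounding a sum of Fourier coefficients by $L^2$ norms of differences is the method of Bernstein [3] and Szász [12]. Our estimate (4) is the analogue, for analytic functions, of Bernstein's inequality for polynomials. We prove what we need of both.

## 3 Sine Networks for Generalized Bandlimited Functions

### 3.1 Abstract Framework

Each neuron of a poly-sine-Gaussian network has its own activation $\sum_{p=1}^4\alpha_p\gamma_p(\beta_px)$, where $\gamma_1,\dots,\gamma_4$ are $x$, $x^2$, $\sin x$, and $e^{-x^2}$. The depth is the number of hidden layers, and the width is the size of the largest one. In particular,
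$$\phi(\boldsymbol x)=c_0+c\sum_{\ell=1}^W\sin(\boldsymbol v_\ell\cdot\boldsymbol x+b_\ell) \tag{2}$$
with real parameters is such a network, of depth $1$ and width $W+1$. The extra neuron is $\sin(\boldsymbol 0\cdot\boldsymbol x+\pi/2)=1$.

**Definition 1.** Let $d\ge2$, $M\ge1$, $s>1$, $B=[0,1]^d$, and $T=dM$. Let
$$E_s^T=\{T\cos z:\ |\operatorname{Im}z|<\ln s\}$$
be the interior of the Bernstein $s$-ellipse scaled to $[-T,T]$. Suppose that $K$ is holomorphic on $E_s^T$, with $|K|\le C_K$ there and $|K|\le1$ on $[-T,T]$. The space $\mathcal H_{K,M}(B)$ consists of the functions (1) on $B$ with complex-valued $F\in L^2([-M,M]^d)$. We write
$$C_F=\int_{[-M,M]^d}|F(\boldsymbol w)|\,d\boldsymbol w,\qquad \Lambda=\frac{1+\ln\max\{1,C_K\}}{\ln s}.$$

The ellipse is scaled to $[-dM,dM]$ because this is the range of $\boldsymbol w\cdot\boldsymbol x$, and hence the interval on which [7, 9] approximate $K$. Throughout, $\mu$ is a finite Borel measure on $B$. If $\mu(B)=\infty$, the bounds in [7] are vacuous.

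### 3.2 Reproducing Properties and Approximation Rates

The following theorems are proved in the Appendix. The first represents the kernel exactly.

**Theorem 1 (Reproducing the Kernel).** *Let $\omega_j=\pi j/(2T)$. There are $a_j\in\mathbb C$ such that*
$$K(t)=\sum_{j\in\mathbb Z}a_je^{i\omega_jt}\qquad\text{for all }t\in[-T,T],$$
*and $S:=\sum_{j\ne0}|a_j|$ satisfies*

*(i) $S\le 2T\max_{[-T,T]}|K'|$;*

*(ii) $S\le24\sqrt\Lambda$.*

Next, sampling turns this representation into an NN.

**Theorem 2 (One Hidden Layer).** *For any real-valued $f\in\mathcal H_{K,M}(B)$ and any $W\in\mathbb N^+$, there is a network $\phi$ of the form (2) with*
$$\|\phi-f\|_{L^2(\mu,B)}\le C_FS\sqrt{\mu(B)/W}.$$

To compare with [7], put
$$A=4C_F\sqrt{\mu(B)},\qquad n=\frac1{\log_2s}\log_2\frac{AC_K}{\epsilon}.$$
Thm. 5 of [7] asserts that any accuracy $\epsilon\in(0,1)$ is attained by a poly-sine-Gaussian network with
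$$\text{width }\ \mathcal O\Big(\frac{An}{\epsilon^2}\Big)\qquad\text{and depth }\ \mathcal O\Big(n\log_2\log_2\frac{AC_K}\epsilon\Big). \tag{3}$$

Thm. 1(i) and Thm. 2 already prove (3) as $\epsilon\to0$, since they give depth $1$ and width $\mathcal O(\epsilon^{-2})=o(n\epsilon^{-2})$. This much uses only $K\in C^1([-T,T])$, so it does not depend on how the ellipse is scaled. Part (ii) supplies the uniform dependence on $s$ and $C_K$. That dependence matters because $C_K$ can be exponential in $d$, as it is for $K(t)=e^{it}$ and fixed $s$.

**Theorem 3 (Dimension-Independent Approximation).** *For any real-valued $f\in\mathcal H_{K,M}(B)$ and any $\epsilon>0$, there is a poly-sine-Gaussian network $\phi$ of depth $1$ and width at most*
$$2+\frac{36A^2\Lambda}{\epsilon^2}$$
*such that $\|\phi-f\|_{L^2(\mu,B)}\le\epsilon$. Unless the zero network already has error at most $\epsilon$, this width is at most*

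*(a) $2+36A^2n/\epsilon^2$, with no restriction on $\epsilon$;*

*(b) $2+An/\epsilon^2$, whenever $\epsilon\le AC_Ks^{-36A\Lambda}$.*

*In particular, (3) holds.*

We give both forms because the statement and the proof in [7] differ by a factor $A$, which is a constant as $\epsilon\to0$. The proof there takes $\lceil A^2/\epsilon^2\rceil$ directions and so yields width $\mathcal O(A^2n/\epsilon^2)$. The corresponding theorems in [2, 9] also contain $C_F^2$.

Part (a) is the bound proved in [7], now with an absolute constant. Part (b) is the bound as printed, below a threshold that depends only on $A$ and $C_K$. A bound with the first power of $A$ that is uniform in both $A$ and $\epsilon$ is not proved in [7], and we do not claim one.

## 4 Conclusion

A generalized bandlimited function is a constant plus the mean of a bounded random sine neuron. This proves the dimension-independent theorem of [7] without building polynomials, and it removes both the growing depth and the logarithm in the width. The construction in [7] uses the activations $x$ and $x^2$, whereas ours uses only $\sin x$. Its inner weights need not lie in $[-M,M]^d$, which the theorem does not require.

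## Appendix A: Preliminaries

For a $1$-periodic function, $\|\cdot\|_p$ denotes the $L^p(0,1)$ norm. Two textbook facts from complex analysis [11, Chs. 10 and 12] are used, and only in Thm. 1(ii).

- **Three-lines theorem.** Let $g$ be bounded and continuous on $0\le\operatorname{Im}z\le\sigma$ and holomorphic inside. If $|g|\le1$ on the lower edge and $|g|\le C$ on the upper edge, then $|g(z)|\le C^{\operatorname{Im}z/\sigma}$.
- **Cauchy's estimate.** If $g$ is holomorphic and $|g|\le C$ on the disc $|z-z_0|<r$, then $|g'(z_0)|\le C/r$.

## Appendix B: Proofs of the Theorems

### B.1 Proof of Thm. 1

**The expansion and Part (i).** Put $k(t)=K(Tt)$. Let $G$ be the $1$-periodic function with
$$G(u)=k(4u)\ \text{ on }[-\tfrac14,\tfrac14],\qquad G(u)=k(2-4u)\ \text{ on }[\tfrac14,\tfrac34].$$
It is continuous and piecewise $C^1$. Let $a_j$ be its Fourier coefficients, so that those of $G'$ are $2\pi ija_j$. By Cauchy–Schwarz and Parseval,
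$$S\le\Big(\sum_{j\ne0}\frac1{(2\pi j)^2}\Big)^{1/2}\|G'\|_2=\frac{\|G'\|_2}{\sqrt{12}}\le2T\max_{[-T,T]}|K'|.$$
The Fourier series therefore converges absolutely, and its sum is $G$ everywhere. Taking $u=t/(4T)$ gives the expansion of $K$.

**Part (ii).** Let $C=\max\{1,C_K\}$. The function $g(z)=k(\cos z)$ is holomorphic and bounded by $C$ on $|\operatorname{Im}z|<\ln s$, and it is bounded by $1$ on $\mathbb R$. Apply the three-lines theorem on each side of $\mathbb R$ and let $\sigma\uparrow\ln s$. This gives $|g(z)|\le C^{|\operatorname{Im}z|/\ln s}$, which is at most $e$ when $|\operatorname{Im}z|<1/\Lambda\le\ln s$. By Cauchy's estimate, $|g'|\le e\Lambda$ on $\mathbb R$, that is,
$$|k'(t)|\le\frac{e\Lambda}{\sqrt{1-t^2}}\le\frac{e\Lambda}{\sqrt{1-|t|}}\qquad(|t|<1). \tag{4}$$
This bound is not square integrable, so we use the exponent $3/2$:
$$\|G'\|_{3/2}=4\Big(\frac12\int_{-1}^1|k'|^{3/2}\Big)^{2/3}\le4^{5/3}e\Lambda\le32\Lambda.$$

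For $h>0$, let $D_h(u)=\frac12\big(G(u+h)-G(u)\big)=\frac12\int_0^hG'(u+v)\,dv$. Then $|D_h|\le1$, and $\|D_h\|_{3/2}\le16\Lambda h$ by Minkowski's inequality. Since $|D_h|^2\le|D_h|^{3/2}$, we get $\|D_h\|_2\le\min\{1,(16\Lambda h)^{3/4}\}$.

The $j$-th Fourier coefficient of $D_h$ has modulus $|a_j\sin\pi jh|$. This is at least $2h|ja_j|$ for $0<|j|\le1/(2h)$, and there are at most $1/h$ such $j$. By Cauchy–Schwarz and Parseval,
$$\sum_{0<|j|\le1/(2h)}2|ja_j|\le h^{-3/2}\|D_h\|_2.$$
Integrate over $h>0$. The $j$-th term on the left contributes exactly $|a_j|$, so
$$S\le\int_0^\infty h^{-3/2}\min\{1,(16\Lambda h)^{3/4}\}\,dh=\sqrt{16\Lambda}\,(4+2)=24\sqrt\Lambda.\qquad\square$$

### B.2 Proof of Thm. 2

If $C_FS=0$, then $f$ is constant and there is nothing to prove. Otherwise, draw $\boldsymbol w$ with density $|F|/C_F$ and, independently, $j\ne0$ with probability $|a_j|/S$. Define the random neuron
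$$\psi(\boldsymbol x)=\sin\Big(\omega_j\boldsymbol w\cdot\boldsymbol x+\arg\big(a_jF(\boldsymbol w)\big)+\frac\pi2\Big).$$
For $\boldsymbol x\in B$ we have $|\boldsymbol w\cdot\boldsymbol x|\le T$, so we may insert the absolutely convergent series of Thm. 1 into (1). Taking real parts gives
$$f(\boldsymbol x)=c_0+C_FS\,\mathbb E\,\psi(\boldsymbol x),\qquad c_0=\operatorname{Re}\Big(a_0\int F\Big).$$
Let $\psi_1,\dots,\psi_W$ be independent copies of $\psi$, and set $\phi=c_0+\frac{C_FS}W\sum_{\ell=1}^W\psi_\ell$. This has the form (2). By Tonelli's theorem and $|\psi|\le1$,
$$\mathbb E\,\|\phi-f\|^2_{L^2(\mu,B)}=\frac{(C_FS)^2}W\int_B\operatorname{Var}\psi(\boldsymbol x)\,d\mu(\boldsymbol x)\le\frac{(C_FS)^2\mu(B)}W.$$
Hence some realization of $\phi$ satisfies the claimed bound. $\square$

### B.3 Proof of Thm. 3

Since $|f|\le C_F\min\{1,C_K\}$, the zero network suffices when $\epsilon\ge\frac A4\min\{1,C_K\}$.

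Otherwise, take $W=\lceil36A^2\Lambda/\epsilon^2\rceil$. By Thm. 2 and Thm. 1(ii), the error is at most $6A\sqrt{\Lambda/W}\le\epsilon$, and the width is $W+1\le2+36A^2\Lambda/\epsilon^2$.

In this case $AC_K/\epsilon>4\max\{1,C_K\}$, so $n\ge\Lambda$, which gives (a). The condition in (b) is equivalent to $n\ge36A\Lambda$, which gives (b). $\square$
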